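# Solving Markov Decision Processes in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every discounted Markov decision process can be solved to high accuracy in time almost linear in its size, with only polylogarithmic dependence on the horizon. For every fixed $\delta>0$, our algorithm finds an $\varepsilon$-optimal policy using $m^{1+\delta}\,\mathrm{polylog}\big(\tfrac{1}{(1-\gamma)\varepsilon}\big)$ arithmetic operations, where $m$ is the number of nonzero transition probabilities. No assumption is made on the dynamics. The algorithm (called Async-REPS) is a continuous-time relative of the sampler–learner game used by Bas-Serrano et al. (2021) to minimize the logistic Bellman error. It builds features adapted to the current occupancy measure, evaluates their Bellman errors with a sparse linear circuit, and updates each variable of the game at a rate governed by the local weights.

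## 1 INTRODUCTION

A fixed policy in a Markov decision process (MDP) can be evaluated in almost-linear time, but known methods for finding an optimal policy are much slower. Dynamic programming exploits sparsity and pays a polynomial factor in the horizon $H=1/(1-\gamma)$. Interior-point methods for the linear-programming (LP) formulation depend mildly on $H$, but take time at least quadratic in the number of states. In this paper, we show that neither cost is necessary.

Our starting point is Relative Entropy Policy Search (REPS; Peters et al., 2010), in the saddle-point form given to it by Bas-Serrano et al. (2021). There, a *sampler* reweights the current occupancy measure by exponentiated Bellman errors, while a *learner* adjusts a linear combination of features. With a known model, we are free to design both the features and the order of the updates.

Our main theoretical contribution is a running time of $m^{1+\delta}\mathrm{polylog}(H/\varepsilon)$ for arbitrary MDPs (Theorem 2). The obstacle is cancellation. Under diffusive dynamics, a small Bellman error is a difference of much larger numbers, and first-order methods pay for the large numbers. We construct a sparse circuit that computes all Bellman errors using intermediate values whose total size is barely larger than that of the errors themselves.

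Our main algorithmic contribution is a way of simulating exponentiated-gradient dynamics on such a circuit at a cost almost linear in the total weight of the players. Logarithmically many games then solve the LP.

**Related Work.** Let $S$ and $n_A$ be the numbers of states and state-action pairs. Value iteration takes time $\tilde O(mH)$. Variance reduction gives $\tilde O(m+n_AH^3)$ (Sidford et al., 2018) and $\tilde O(m+n_AH^2)$ (Jin et al., 2024). Interior-point methods take time $\tilde O(m\sqrt S+S^{2.5})$ (Lee and Sidford, 2014) or $\tilde O(n_AS+S^{2.5})$ (van den Brand et al., 2021), or use fast matrix multiplication (Cohen et al., 2019). Graur et al. (2026) reduce exact optimization to approximate optimization and policy evaluation. For sparse MDPs with $H\ge S$, all of the bounds above are at least quadratic. The closest almost-linear results are for policy evaluation (Cohen et al., 2017; Ahmadinejad et al., 2019), which we use as a subroutine, and for minimum-cost flow (Chen et al., 2022), which does not cover stochastic transitions.

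Several of our tools adapt earlier ideas. The outer loop is a long-step interior-point scheme (Kojima et al., 1989), and the circuit plays the role of a congestion approximator (Sherman, 2013). Its nested interpolation comes from fast multipole and skeletonization methods (Greengard and Rokhlin, 1987; Martinsson and Rokhlin, 2005). Lemma 2 uses the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). Sidford and Tian (2018) update coordinates according to their local smoothness, and our simulation combines this idea with multirate integration (Gear and Wells, 1984).

**Notation.** We write $|v|$ for the $\ell_1$ norm of a vector and $\delta_x$ for a unit mass at $x$. Products, quotients, inequalities and functions of vectors are entrywise. Measures on states multiply kernels from the left. Running times count unit-cost real operations, including exponentials and logarithms. The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$.

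## 2 BACKGROUND

Consider a finite MDP with rewards $r\in[0,1]$ and discount factor $\gamma$, and let $\varepsilon\in(0,1/2)$. A policy is $\varepsilon$-optimal if its expected discounted return is within $\varepsilon$ of the optimum from every state. It suffices to approximate the optimal values within $\varepsilon/(2H)$ and act greedily (Puterman, 1994). We assume $\gamma\ge1/2$, since otherwise value iteration is fast enough.

**Normal form.** Round each transition law to multiples of $2^{-b}$ without enlarging its support. This changes the optimal values by at most $2mH^22^{-b}$, so $b=O(\log(mH/\varepsilon))$ suffices. Generate each rounded law by a tree of fair coin flips with $O(b)$ nodes per outcome (Knuth and Yao, 1976). Insert deterministic delays so that every transition takes exactly $b+1$ steps, give the new states zero reward, and use the discount factor $\gamma^{1/(b+1)}$. The values of the original states are preserved, and the horizon grows by a factor of at most $b+1$.

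We then minimize the costs $2-r\in[1,2]$, and give each state a *quit* action that ends the process at cost $B$. For $B\ge2H$, quitting does not change the optimal cost $V^*$. From now on, $H$ and $\varepsilon$ denote the new horizon and the required accuracy in $V^*$.

The result is an MDP with state space $\mathcal X$ and $N=O(mb)$ state-action pairs, which we call *rows*. Row $j$ has a state $x_j$, a cost $c_j$, and a discounted transition vector $P_j$. This vector has at most two nonzero entries, each at least $1/4$, and $|P_j|\le1-1/H$. Define
$$X_j=\{x_j\}\cup\operatorname{supp}P_j,\qquad (AV)_j=V(x_j)-\langle P_j,V\rangle .$$

**The linear program.** Every $V$ with $AV\le c$ satisfies $V\le V^*$, and $AV^*\le c$. For a function $V$ and weights $\mu\in\mathbb R^N$, define the slack $s=c-AV$ and the initial measure $\nu=A^{\mathsf T}\mu$. The pair $(V,\mu)$ is *admissible* if $s,\mu,\nu>0$ and $|\nu|\le4N\min\nu$. Then $\mu$ is an unnormalized occupancy measure, and
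$$\langle\nu,V^*-V\rangle\le\langle\mu,s\rangle. \tag{1}$$
An admissible pair is *centered* if $\mu s\ge1$ and $\langle\mu,s\rangle\le10N$.

**The reversed chain.** For an admissible pair, define
$$W(x)=\sum_{j:x_j=x}\mu_j,\qquad K(x',x)=\frac1{W(x')}\sum_{j:x_j=x}\mu_jP_j(x'),\qquad \mathcal DU=\mu\,(AU).$$
Row $x'$ of $K$ sums to $1-\nu(x')/W(x')$. Since $|\mu|\le H|\nu|$ and $W\ge\nu$, we have $\nu/W\ge1/(4NH)$ and $\max W\le4NH\min W$. For every function $U$,
$$\sum_{j:x_j=x}(\mathcal DU)_j=\big((WU)(I-K)\big)(x). \tag{2}$$
For $t\ge1$, let $\alpha_t=1+1/t$ and $G_t=(\alpha_tI-K)^{-1}$. For $S\subseteq\mathcal X$, let $G_t^S$ be the inverse of the principal submatrix of $\alpha_tI-K$ on $S$, extended by zeros. The *$t$-walk* moves according to $K/\alpha_t$ and dies with the remaining probability. Thus $\alpha_t\sigma G_t^S$ counts the expected visits of the $t$-walk started from $\sigma$ before it leaves $S$.

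**Two cited tools.** We use the following results.

* *Linear systems* (Ahmadinejad et al., 2019, Theorems 2 and 5). Let $K'\ge0$ be an $n\times n$ matrix with $m'$ nonzeros and spectral radius below $\alpha$. Suppose the induced $\ell_1$ and $\ell_\infty$ norms of $\alpha(\alpha I-K')^{-1}$ are at most $\kappa$. Then a system in $\alpha I-K'$ can be solved to relative residual $\iota$ in randomized time $(m'+n)^{1+o(1)}\mathrm{polylog}(\kappa/\iota)$. The residual can be checked, so failed solves are repeated.
* *Interpolation* (Awerbuch and Kleinberg, 2008). Given $d$ vectors spanning a subspace of $\mathbb R^n$, one can select at most $d$ coordinates in time $n\,\mathrm{poly}(d)$ with the following property. The selected coordinates parametrize the subspace bijectively, and on it every coordinate is a combination of them with coefficients in $[-2,2]$.

We treat linear solves as exact until Appendix A.6, which accounts for their errors.

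## 3 ASYNC-REPS

This section describes one update of an admissible pair. Fix an integer $p\ge2$, and let $L=C_p\log(NH/\varepsilon)$ with a sufficiently large constant. We call a quantity *mild* if it is at most $N^{C/p^2}L^{C_p}$. We call a procedure *fast* if it takes time $N^{1+C/p}L^{C_p}$.

### 3.1 Features

Algorithm 1 releases a unit of mass from each state of a set $T_i$. It follows each unit for as long as that unit makes up a noticeable share of the total traffic, which keeps the overlap of the features small. It then repeats with a smaller set. Let $\Lambda=9L^4N^{1/p^2}$ and $h=\lceil\log_2N\rceil$, and let $t_{\max}$ be the least power of two above $4\Lambda NH$.

> **Algorithm 1: feature construction**
>
> Set $T_0=\mathcal X$. For $i=0,\dots,p^2-1$, while $T_i\ne\emptyset$:
>
> 1. Place the states of $T_i$ at the leaves of a binary tree, all at depth $h$. Identify each node with the set $Y$ of leaves below it. Set $\sigma_y=\delta_y$ for $y\in T_i$.
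> 2. For $t=t_{\max},t_{\max}/2,\dots,1$:
>    * Set $\bar\sigma=\mathbf 1/N+\sum_y\sigma_y$ and $\Phi_t=\bar\sigma G_t$.
>    * From the root downwards, compute $g_Y=(\sum_{y\in Y}\sigma_y)G_t^{S}$, where $S$ is the set chosen at the parent of $Y$, or $\mathcal X$ at the root. Choose $S_Y$ with
>    $$\{g_Y\ge2\Phi_t/\Lambda\}\subseteq S_Y\subseteq\{g_Y\ge\Phi_t/\Lambda\}. \tag{3}$$
>    * For each leaf $y$, create the label $a=(i,t,y)$ and compute $f_a=\sigma_yG_t^{S_y}$. Record the *feature* $\varphi_a=f_a/W$ and the *share* $\chi_a=g_y/\Phi_t$. Replace $\sigma_y$ by $\sigma_y-f_a(\alpha_tI-K)$.
> 3. Set $\rho_i=\sum_y f_{(i,t_{\max},y)}/t_{\max}+\frac{4(h+1)}\Lambda\sum_t\Phi_t/t$. Put each state $x$ in $T_{i+1}$ independently with probability $\min\{1,L\rho_i(x)\}$.

We call $t$ the *scale* of the label $(i,t,y)$. For each state $x$, let $U_x$ be the solution of $(WU_x)(I-K)=\delta_x$. The features represent all of these functions with small coefficients.

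**Proposition 1.** *Algorithm 1 is fast. There is a mild $D_0\ge1$ such that, with probability at least $1-L^{-2}$, every $U_x$ can be written as $\sum_a\beta_a\varphi_a$ with $|\beta|\le D_0$.*

The proof is in Appendix A.1.

### 3.2 A circuit for the Bellman errors

Let $M$ be the matrix with columns $M_a=\mathcal D\varphi_a$. Its columns can have large $\ell_1$ norm even when $M\beta$ is small. We therefore compute $M\beta$ through auxiliary variables $\theta$, tied together by equations $E\theta=0$ and read by an output matrix $O$.

**Proposition 2.** *A fast procedure constructs matrices $E,O,J$ and a linear map $\theta\mapsto\beta(\theta)$ with the following properties, for a mild $D\ge1$.*

*(a) There are at most $ND$ variables and equations. Each row and column of $E$ has at most $D$ nonzeros, all in $[-2,2]$. Each row and column of $O$ has at most one nonzero, equal to $1$. The matrix $J$ has entries in $\{0,1\}$ and at most $D$ nonzeros per column.*

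*(b) Every $\theta$ satisfies $\|O\theta-M\beta(\theta)\|_\infty\le D\|E\theta\|_\infty$.*

*(c) For every $\beta$, there is a $\theta$ with $E\theta=0$, $O\theta=M\beta$ and $|\theta-JM\beta|\le D|\beta|$.*

The proof is in Appendix A.2. Part (c) is where cancellation is exploited, since it gives $|\theta|\le D(|M\beta|+|\beta|)$.

### 3.3 The sampler–learner game

Let $\omega=\mu s$. The sampler holds weights $z=e^\zeta\in\mathbb R^N$, which represent the measure $\mu z$. The learner holds $\theta=e^\xi-e^{-\xi}$, and the circuit equations have multipliers $\lambda=e^\upsilon-e^{-\upsilon}$. Starting from $\xi,\upsilon,\zeta=0$, the players follow
$$\dot\xi=O^{\mathsf T}(\mathbf 1-z)-E^{\mathsf T}\lambda,\qquad\dot\upsilon=E\theta,\qquad\dot\zeta=O\theta-\omega+4e^{-\zeta}. \tag{4}$$
If $O\theta=\mathcal DU$, then $O\theta-\omega$ is the $\mu$-weighted Bellman error of $V+U$. The last equation is thus the exponentiated-gradient update of the REPS sampler, with an extra term that keeps the weights away from zero.

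After adding the negatives of all coordinates as further coordinates, (4) has the form $\dot v=b+Fe^v$ with a sparse matrix $F$. Such a system can be simulated at a cost governed by its total weight.

**Proposition 3.** *Let $F\in[-4,4]^{n\times n}$ have at most $k$ nonzeros in each row and column. Let $b\in\mathbb R^n$, $Z,R\ge1$ and $\kappa\in(0,1)$. A deterministic algorithm generates a piecewise polynomial function $\hat e(\tau)$ such that $v(\tau)=\int_0^\tau(b+F\hat e)$ satisfies $\|\hat e-e^v\|_\infty\le\kappa$ for as long as $e^v\le Z$. If this lasts until time $R$, the algorithm computes $\int_0^R\hat e$ in time*
$$C_p\,(2k)^{2p+5}(Z/\kappa)^{1/p}\log(2n)\int_0^R\big(n+|b|+|e^{v(\tau)}|\big)\,d\tau .$$

The proof is in Appendix A.3. Algorithm 2 combines the three ingredients, with parameters given in Appendix A.4.

> **Algorithm 2: one Async-REPS update**
>
> 1. Build the features and the circuit for $\mu$.
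> 2. Simulate (4) on $[0,R]$. Let $\hat\theta,\hat\lambda,\hat z$ be the computed time averages.
> 3. Set $U=\sum_a\beta_a(\hat\theta)\varphi_a$ and $z'=\hat z+J^{\mathsf T}\big(O^{\mathsf T}(\mathbf 1-\hat z)-E^{\mathsf T}\hat\lambda\big)$.
> 4. Solve $(I-K)\psi=A^{\mathsf T}(\mu-\mu z')/W$, and set $z''_j=z'_j+\psi(x_j)$.
> 5. Return $V^+=V+U/2$ and $\mu^+=\mu(\mathbf 1+z'')/2$.

## 4 ANALYSIS

We first state the effect of a single update.

**Theorem 1.** *Let $(V,\mu)$ be admissible, with $\mu s\ge1/2$ and $\langle\mu,s\rangle\le100N$. Then Algorithm 2 is fast. With probability at least $1-L^{-2}$, it returns an admissible pair satisfying*
$$A^{\mathsf T}\mu^+=A^{\mathsf T}\mu,\qquad\mu^+s^+\ge1,\qquad\langle\mu^+,s^+\rangle\le\tfrac12\langle\mu,s\rangle+4N .$$

The proof is in Appendix A.4. Six updates therefore produce a centered pair without changing $\nu$. Doubling $\mu$ and centering again doubles $\nu$, which halves the error bound given by (1). This leads to our main result.

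**Theorem 2.** *For every $\delta>0$, there are a constant $C_\delta$ and a randomized algorithm with the following guarantee. Given a discounted MDP with rewards in $[0,1]$, discount factor $\gamma$ and $m$ nonzero transition probabilities, and given $\varepsilon\in(0,1/2)$, it uses at most*
$$C_\delta\,m^{1+\delta}\log^{C_\delta}\!\Big(\frac{2}{(1-\gamma)\varepsilon}\Big)$$
*arithmetic operations. With probability at least $2/3$, it returns a deterministic $\varepsilon$-optimal policy and the optimal values to accuracy $\varepsilon$ at every state.*

The proof is in Appendix A.5. If the algorithm is run with accuracy of order $\varepsilon/H^2$, one Bellman backup certifies its output. The failure probability can thus be reduced by repetition.

**Corollary 1.** *If $1/(1-\gamma)$ and $1/\varepsilon$ are bounded by a polynomial in $m$, then an $\varepsilon$-optimal policy can be computed in time $O(m^{1+\delta})$ for every fixed $\delta>0$.*

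## 5 CONCLUSION

Up to an arbitrarily small power of the input size and polylogarithmic factors, solving an MDP takes no longer than reading it. We close with what remains open.

**Limitations of our theory.** We count real arithmetic operations and do not analyze bit complexity. The bound is not strongly polynomial. The exponent of the logarithm grows very quickly as $\delta\to0$, and we do not know whether $m^\delta$ can be replaced by a polylogarithmic factor.

**Limitations of our algorithm.** The constants make Async-REPS impractical as stated, and we report no experiments. It also needs an explicit model. In particular, it does not address the sampling bias of the empirical logistic Bellman error.

**The LP formulation.** Bas-Serrano et al. (2021) ask when the constraints on occupancy measures can be relaxed to a set of features. Our proof gives one answer for the tabular case. Every admissible occupancy measure has features of small overlap for which approximate feasibility can be repaired by a small relative change in each state-action pair.

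## A Omitted proofs

Throughout, $L$ is large enough to bound both $h+1$ and the number of scales.

### A.1 The proof of Proposition 1

We first show that the features of round $i$ spread the mass of each $y\in T_i$ under a common small envelope. Define
$$B_i(y,\cdot)=\delta_y-\sum_tf_{(i,t,y)}(I-K).$$

**Lemma 1.** *Each $B_i(y,\cdot)$ is a subprobability measure with $B_i(y,\cdot)\le\rho_i$. Moreover, $|\rho_i|\le9L^2|T_i|/\Lambda$.*

*Proof.* Fix $y$ and $t$. Write $f=f_{(i,t,y)}$, and let $\sigma,\sigma'$ be the values of $\sigma_y$ before and after the update. On $S_y$ we have $\sigma'=0$, and elsewhere $\sigma'=\sigma+fK$. Hence $\sigma'\ge0$. Summing over states gives $|\sigma'|+|f|/t\le|\sigma|$. Therefore
$$B_i(y,\cdot)=\sum_tf_{(i,t,y)}/t+\sigma_y^{\rm final}$$
is a subprobability measure.

Let $Y\ni y$ be a node whose parent has the set $S$, and put $u=\sigma G_t^S-\sigma G_t^{S_Y}$. Outside $S_Y$ we have $u\le g_Y\le2\Phi_t/\Lambda$. On $S_Y$ we have $u(\alpha_tI-K)=0\le\Phi_t(\alpha_tI-K)$. Since $G_t^{S_Y}\ge0$, it follows that $u\le2\Phi_t/\Lambda$ everywhere. Adding these bounds along the path from the root to $y$ gives
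$$\sigma'G_t=\sigma G_t-f\le2(h+1)\Phi_t/\Lambda .$$

For $t>1$, the next piece satisfies $f_{(i,t/2,y)}\le\sigma'G_{t/2}\le\sigma'G_t$. For $t=1$, we have $\sigma'\le2\sigma'G_1$. So every term of $B_i(y,\cdot)$ after the first is bounded by its own term $4(h+1)\Phi_t/(t\Lambda)$ of $\rho_i$. The first term appears in $\rho_i$ explicitly.

Finally, $|\Phi_t|/t\le|\bar\sigma|\le2|T_i|$, and $|f_a|\le4NH\le t_{\max}/\Lambda$. These give the bound on $|\rho_i|$. ∎

The next lemma gathers the spread mass onto the next set.

**Lemma 2.** *Let $Q$ be a substochastic kernel on $\mathcal X$ with $Q(x,\cdot)\le\rho$ for all $x$. Let $T$ contain each $x$ independently with probability at least $\min\{1,L\rho(x)\}$. Fix $\epsilon>0$ and let $n=\lceil L/\epsilon^2\rceil$. With probability at least $1-Nne^{-L/2}$, every state $x_0$ has a subprobability measure $\Gamma$ on $T$ and a vector $w$ such that*
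$$|w|\le2n,\qquad|\delta_{x_0}-\Gamma-w(I-Q)|\le3\epsilon .$$

*Proof.* Add an absorbing state $\partial$ to make $Q$ stochastic. For $1\le k\le n$, let
$$d_k(x,y)=|Q^{n-k}(y,\cdot)-Q^{n-k+1}(x,\cdot)|,\qquad\bar d_k(x)=\sum_yQ(x,y)d_k(x,y).$$
The set $\{y:d_k(x,y)\le2\bar d_k(x)\}$ has $Q(x,\cdot)$-mass at least $1/2$. It therefore contains $\partial$ or has $\rho$-mass at least $1/2$. By a union bound, with the stated probability each such set contains a point $y_k(x)\in T\cup\{\partial\}$.

Run the chain $Y_0=x_0,Y_1,\dots,Y_n$. By the Markov property, the conditional mutual informations $I(Y_k;Y_n\mid Y_{k-1})$ sum to the entropy of $Y_n$, which is at most $L$. One of them is thus at most $\epsilon^2$. For that $k$, Pinsker's inequality gives $\mathbb E\,\bar d_k(Y_{k-1})\le\sqrt2\epsilon$.

Let $\Gamma$ be the law of $y_k(Y_{k-1})$. Then $|\delta_{x_0}Q^n-\Gamma Q^{n-k}|\le2\sqrt2\epsilon$. Take $w=\sum_{l<n}\delta_{x_0}Q^l-\sum_{l<n-k}\Gamma Q^l$ and restrict to $\mathcal X$. ∎

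*Proof of Proposition 1.* At each depth of the tree we have $\sum_Yg_Y\le\Phi_t$. By (3), a state lies in at most $\Lambda$ of the sets at that depth. The systems at one depth therefore form one block-diagonal system of size $O(N\Lambda)$. Each scale adds $O(N\Lambda)$ nonzeros to the measures $\sigma_y$ in total. So the algorithm is fast.

By Lemma 1, $\mathbb E|T_{i+1}|\le N^{-1/p^2}L^{-1}\mathbb E|T_i|$. Hence $T_{p^2}$ is empty with probability at least $1-L^{-4}$.

Starting from $e_{p^2}=1/2$, define backwards
$$\epsilon_i=e_{i+1}/6,\qquad n_i=\lceil L/\epsilon_i^2\rceil,\qquad e_i=e_{i+1}/(4n_i).$$
Define forwards $k_0=0$ and $k_{i+1}=2n_i(k_i+L)$. All $n_i$ and $k_i$ are at most $L^{C_p}$. We claim that every $x$ has a representation
$$\delta_x=\Gamma_i(x,\cdot)+\sum_a\beta_af_a(I-K)+\mathrm{err},\qquad|\beta|\le k_i,\quad|\mathrm{err}|\le e_i,$$
where $\Gamma_i(x,\cdot)$ is a subprobability measure on $T_i$.

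For $i=0$, take $\Gamma_0=I$. Given the claim for $i$, let $Q=\Gamma_iB_i$. Its rows are bounded by $\rho_i$, and it is determined before $T_{i+1}$ is drawn. Each row of $I-Q$ is a combination of the $f_a(I-K)$ with coefficient norm at most $k_i+L$, up to an error $e_i$. Lemma 2 gives the claim for $i+1$, because $2n_ie_i+3\epsilon_i=e_{i+1}$. The total failure probability is at most $L^{-2}$.

When $T_{p^2}$ is empty, $\Gamma_{p^2}=0$ and the error is at most $1/2$. Apply the representation to the error term repeatedly and sum the geometric series. This gives $\delta_x=\sum_a\beta_af_a(I-K)$ with $|\beta|\le2k_{p^2}=:D_0$. Since $I-K$ is invertible, $U_x=\sum_a\beta_a\varphi_a$. ∎

### A.2 The proof of Proposition 2

The proof arranges the rows in a tree of groups, so that each group meets few features and each column of $M$ has a small sum of groupwise maxima. We begin with two facts about the reversed chain.

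**Lemma 3.** *Let $U,\sigma\ge0$ satisfy $(WU)(I-K)\le\sigma$. Set $U(\partial)=0$ and $P_j(\partial)=1-|P_j|$. Then, for every $\vartheta\ge0$,*
$$\sum\mu_jP_j(x')\,|U(x')-\vartheta|\le|\sigma|, \tag{5}$$
*where the sum is over pairs $(j,x')$ for which exactly one of $U(x_j),U(x')$ exceeds $\vartheta$. Moreover, $\|\mathcal DU\|_\infty\le|\sigma|$.*

*Proof.* Let $u=(U-\vartheta)_+$. The quantity
$$u(x')-u(x)-\mathbb I_{\{U(x)>\vartheta\}}\big(U(x')-U(x)\big)$$
equals $|U(x')-\vartheta|$ if exactly one of $U(x),U(x')$ exceeds $\vartheta$, and is zero otherwise. By (2), the left side of (5) therefore equals
$$\sum_{x:U(x)>\vartheta}\big((WU)(I-K)\big)(x)-\langle\nu,u\rangle\le|\sigma|.$$

Now write $(\mathcal DU)_j=\sum_{x'}\mu_jP_j(x')(U(x_j)-U(x'))$. Taking $\vartheta=U(x_j)$ bounds the total of the negative terms by $|\sigma|$. Letting $\vartheta\uparrow U(x_j)$ does the same for the positive terms. ∎

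Let $\chi^{\ge t}(x)$ be the vector of all shares at $x$ whose scale is at least $t$.

**Lemma 4.** *Let $\eta\in(0,1)$. From any initial distribution, the trajectory of the $t$-walk can be cut into consecutive segments on each of which $\chi^{\ge t}$ has $\ell_\infty$ diameter at most $\eta/2$. The expected number of segments is at most $Cp^2L^2/\eta^2$.*

*Proof.* Fix a round and a scale $t'\ge t$. Write $\Phi,\bar\sigma,\sigma_y,\alpha$ for the corresponding objects and $\chi=(g_y/\Phi)_y$ for the shares. We find a suitable segmentation for $\chi$ with $CL/\eta^2$ expected segments. The lemma then follows by taking the common refinement over at most $p^2L$ choices.

Since $\alpha\Phi=\bar\sigma+\Phi K$, the following rule defines an auxiliary chain. From $x$, it moves to $x'$ with probability $\Phi(x')K(x',x)/(\alpha\Phi(x))$, and it stops with probability $\bar\sigma(x)/(\alpha\Phi(x))$. When it stops at $x$, give it the final value $(\sigma_y(x)/\bar\sigma(x))_y$.

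We have $\alpha g_y\le\sigma_y+g_yK$. So each coordinate of $\chi$ is a nonnegative submartingale along this chain, and $\|\chi\|_2\le1$. For stopping times $\tau\le\tau'$, it follows that
$$\mathbb E\|\chi_{\tau'}-\chi_\tau\|_2^2\le\mathbb E\|\chi_{\tau'}\|_2^2-\mathbb E\|\chi_\tau\|_2^2 .$$
Start a new segment whenever $\chi$ has moved by more than $\eta/4$ in $\ell_\infty$ since the start of the current one. From any state, the expected number of cuts is at most $16/\eta^2$. By Markov's inequality and the strong Markov property, the probability of at least $l\lceil32/\eta^2\rceil$ cuts is at most $2^{-l}$.

Now consider a complete trajectory $y_0,\dots,y_n$ of the $t$-walk. Since $\alpha_t\ge\alpha$ and $\bar\sigma\ge1/N$, its probability is at most
$$N\bar\sigma(y_0)\prod_{k=1}^n\frac{K(y_{k-1},y_k)}\alpha=N\alpha\,\Phi(y_n)\,\mathbb P_{y_n}\big[\text{the auxiliary chain follows }y_n,\dots,y_0\text{ and stops}\big].$$
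Segment the trajectory by applying the rule above to its reversal. The probability of at least $l\lceil32/\eta^2\rceil$ cuts is at most $2N|\Phi|2^{-l}$. As $|\Phi|\le2Nt_{\max}$, the expected number of segments is at most $CL/\eta^2$. ∎

**The tree of rows.** A share is supported on the set chosen at the parent of its leaf. Hence at most $d=\lceil2\Lambda p^2L\rceil$ shares are nonzero at any state. Also, $\varphi_a(x)\ne0$ implies $\chi_a(x)\ge1/\Lambda$.

Let $\eta=1/(32\Lambda(d+1))$. For each $x$, choose a threshold in $[\frac1{4\Lambda},\frac1{2\Lambda}]$ at distance at least $4\eta$ from all shares at $x$. Let $I_t(x)$ be the set of labels of scale at least $t$ whose shares at $x$ exceed this threshold. Then
$$\|\chi^{\ge t}(x)-\chi^{\ge t}(x')\|_\infty<8\eta\quad\Longrightarrow\quad I_t(x)\subseteq I_t(x')\ \text{ or }\ I_t(x')\subseteq I_t(x). \tag{6}$$
Indeed, if $a\in I_t(x)\setminus I_t(x')$ and $a'\in I_t(x')\setminus I_t(x)$, then $\chi_a-\chi_{a'}$ is at least $8\eta$ at $x$ and at most $-8\eta$ at $x'$.

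Call row $j$ *$t$-short* if $\|\chi^{\ge t}(x)-\chi^{\ge t}(x_j)\|_\infty\le\eta$ for all $x\in X_j$. The *group* $(t,I)$ consists of the $t$-short rows with $I_t(x_j)=I$. Each group of scale $t<t_{\max}$ lies in a group of scale $2t$, because the threshold at a state does not depend on $t$. So the nonempty groups form a tree, with a root containing all rows and with single rows as leaves. Make this tree binary by inserting balanced subtrees. Its depth is at most $CL^2$. We identify each node with the set of rows below it.

*Attach* a label $a$ of scale $t$ to every group $(t,I)$ with $a\in I$, and to every leaf that is not $t$-short. For an attachment to a node $\mathcal N$, put
$$w_{a\mathcal N}=\max_{j\in\mathcal N}|M_{ja}|,$$
and discard the attachment if this number is zero.

If $j$ is $t$-short and $M_{ja}\ne0$, then $\chi_a(x_j)\ge1/\Lambda-\eta$, so $a\in I_t(x_j)$. Thus each nonzero entry of $M_a$ lies in exactly one attachment of $a$. Each root-to-leaf path carries at most $4d$ attachments.

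**Lemma 5.** *For every label $a$, the sum $w_a=\sum_{\mathcal N}w_{a\mathcal N}$ is mild.*

*Proof.* Write $f_a=\sigma G_t^S$, where $|\sigma|\le1$, and run the $t$-walk from $\sigma$. Let $\bar n$ be the bound of Lemma 4, which is mild.

*Groups.* For a group $\mathcal N$ of scale $t$, let $X_{\mathcal N}=\bigcup_{j\in\mathcal N}X_j$. Let $\sigma_{\mathcal N}$ be the subprobability law of the first visit to $X_{\mathcal N}$ before the walk leaves $S$. By the strong Markov property, $f_a=\sigma_{\mathcal N}G_t^S$ on $X_{\mathcal N}$. Since $\sigma_{\mathcal N}G_t^S(I-K)\le\sigma_{\mathcal N}$, Lemma 3 gives $w_{a\mathcal N}\le|\sigma_{\mathcal N}|$. The sum over groups is therefore at most the expected number of sets $X_{\mathcal N}$ visited.

Suppose that $j,j'$ are $t$-short and that $X_j,X_{j'}$ meet the same segment. Then $\chi^{\ge t}(x_j)$ and $\chi^{\ge t}(x_{j'})$ are within $3\eta$. By (6), the sets $I$ of the groups met by one segment form a chain, which has at most $d+1$ members. So the groups contribute at most $(d+1)\bar n$.

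*Leaves.* Let $j$ be a row that is not $t$-short. Let $u^+$ and $u^-$ be the maximum and minimum of $\varphi_a$ on $X_j$, so that $|M_{ja}|\le\mu_ju^+$.

Suppose first that $u^-\ge u^+/16$. Choose a successor $x'$ whose shares differ from those of $x_j$ by more than $\eta$. Then $\mu_ju^+\le64\mu_jP_j(x')\varphi_a(x')$. The sum over these rows is at most $64\sum f_a(x')K(x',x)$, taken over pairs whose shares differ by more than $\eta$. The last sum is at most the expected number of such steps of the walk. Each of these steps ends a segment, so the rows contribute at most $64\bar n$.

Suppose next that $u^-<u^+/16$. Rows with $\mu_ju^+\le1/N$ contribute at most $1$. For the others,
$$1/(N\max W)\le u^+\le t_{\max}/\min W .$$
If $\varphi_a(x_j)\le u^+/4$, choose a power of two $\vartheta\in[u^+/4,u^+/2)$ and a successor $x'$ attaining $u^+$. Otherwise choose a power of two $\vartheta\in[u^+/8,u^+/4)$ and a successor $x'$ attaining $u^-$. In both cases $(j,x')$ appears in (5) for $U=\varphi_a$, with a term of at least $\mu_ju^+/64$. Only $CL$ values of $\vartheta$ occur, so these rows contribute at most $CL$. ∎

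**The circuit.** Discard labels with $w_a=0$, since their features vanish. There are two kinds of variables.

*Copy variables.* For each label $a$, arrange its attachments as the leaves of a balanced binary tree. The weight of a node is the sum of the $w_{a\mathcal N}$ below it. Each node has a variable. Each non-root variable is required to equal its parent's variable times the ratio of its weight to the parent's weight. Write $\theta_{a\mathcal N}$ for the leaf variables. Define $\beta_a(\theta)$ as the root variable divided by $w_a$.

*Partial sums.* For a node $\mathcal N$ of the row tree, let $\mathcal A(\mathcal N)$ be the set of labels attached to it or to an ancestor. Let $\mathcal V_{\mathcal N}$ be the span of the corresponding columns of $M$, restricted to $\mathcal N$. The interpolation tool selects at most $4d$ rows $j\in\mathcal N$ for this space, and each gets a variable $\theta_{\mathcal Nj}$. Let $\Pi_{\mathcal N}\in\mathcal V_{\mathcal N}$ be the vector that takes these values on the selected rows. For each selected row, impose
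$$\theta_{\mathcal Nj}=(\Pi_{\mathrm{parent}(\mathcal N)})_j+\sum_{a\text{ attached to }\mathcal N}\frac{M_{ja}}{w_{a\mathcal N}}\,\theta_{a\mathcal N}. \tag{7}$$
The output $(O\theta)_j$ is the variable of leaf $j$, or zero if that leaf has none. The matrix $J$ copies the $j$-th entry of its argument to all variables $\theta_{\mathcal Nj}$.

Part (a) and the running time follow because $d$ is mild and the row tree is binary with depth at most $CL^2$.

For (b), let $\epsilon=\|E\theta\|_\infty$ and $\beta=\beta(\theta)$. The copy equations give $|\theta_{a\mathcal N}-w_{a\mathcal N}\beta_a|\le L\epsilon$. The restriction to $\mathcal N$ of
$$\Pi_{\mathrm{parent}(\mathcal N)}+\sum_{a\text{ attached to }\mathcal N}\beta_aM_a$$
belongs to $\mathcal V_{\mathcal N}$. By (7), it agrees with $\Pi_{\mathcal N}$ on the selected rows up to $(1+4dL)\epsilon$. It therefore agrees on all of $\mathcal N$ up to $8d(1+4dL)\epsilon$. Adding these errors along a root-to-leaf path proves (b).

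For (c), set each copy variable to $\beta_a$ times its weight, and set $\theta_{\mathcal Nj}=\sum_{a\in\mathcal A(\mathcal N)}\beta_aM_{ja}$. Then $E\theta=0$ and $O\theta=M\beta$. The copy variables have total size at most $L\sum_aw_a|\beta_a|$. Moreover,
$$|\theta_{\mathcal Nj}-(M\beta)_j|\le\sum|\beta_a|\,w_{a\mathcal N'},$$
where the sum is over attachments to nodes $\mathcal N'\ni j$ strictly below $\mathcal N$. Each attachment is counted for at most $CL^2$ ancestors and at most $4d$ selected rows of each. Hence $|\theta-JM\beta|\le CdL^2\sum_aw_a|\beta_a|$, and Lemma 5 completes the proof. ∎

### A.3 The proof of Proposition 3

Join $i$ and $j$ if $F_{ij}\ne0$ or $F_{ji}\ne0$, and let $\mathcal B(i,l)$ be the ball of radius $l$ in this graph. Let $\mathsf T$ be the Taylor polynomial of $\exp$ of degree $p$. Set $\Omega=C_2k(Z/\kappa)^{1/p}$ and $\vartheta=C_1k/\Omega$, where $C_1$ and then $C_2$ are large absolute constants.

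**The algorithm.** To *refresh* coordinate $i$ at time $\tau_0$, start from the constant functions $v_j^{(0)}=v_j(\tau_0)$ and compute the Picard iterates
$$e_j^{(l)}=e^{v_j(\tau_0)}\,\mathsf T\big(v_j^{(l)}-v_j(\tau_0)\big),\qquad v_j^{(l+1)}(\tau)=v_j(\tau_0)+\int_{\tau_0}^\tau(b+Fe^{(l)})_j .$$
Iterate $l$ is computed only on $\mathcal B(i,p-l)$. Use the polynomial $\hat e_i=e_i^{(p)}$, whose degree is at most $C_p$, until the next refresh of $i$.

Let $m_i$ be the value of $2+|b_i|+e^{v_i}$ at the last refresh of $i$. Coordinate $i$ has a clock that advances at rate $\Omega m_i$ and *ticks* whenever it reaches an integer. All coordinates are refreshed at time $0$. A tick of $i$ refreshes all of $\mathcal B(i,p+1)$. A refresh changes the rate of a clock but not its reading.

**Accuracy.** We maintain two invariants for all $i$: that $|\hat e_i-e^{v_i}|\le\kappa$, and that $v_i$ has moved by at most $1/2$ since its last refresh. Both quantities vanish at a refresh and are continuous in between. So it suffices to assume the invariants up to time $\tau$ and derive strict versions of them.

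Let $\tau_0$ be the last refresh of $i$. No clock in $\mathcal B(i,p+1)$ has ticked since then, so $\int_{\tau_0}^\tau m_j\le1/\Omega$ on this ball. The invariants give $e^{v_j}\le2m_j$ and $|\hat e_j|\le2m_j$. For $j\in\mathcal B(i,p)$, it follows that
$$|v_j(\tau)-v_j(\tau_0)|\le\vartheta\le1/4,\qquad(\tau-\tau_0)e^{v_j(\tau_0)}\le4/\Omega .$$
This is the strict version of the second invariant.

Let $\epsilon_l$ be the maximum of $|v_j^{(l)}-v_j|$ over $\mathcal B(i,p-l)$ and $[\tau_0,\tau]$. We have $\epsilon_0\le\vartheta$. If $\epsilon_l\le\vartheta$, then
$$|e_j^{(l)}-e^{v_j}|\le Ce^{v_j(\tau_0)}\big(\epsilon_l+(2\vartheta)^{p+1}\big). \tag{8}$$
Integrating (8) and using the first invariant yields
$$\epsilon_{l+1}\le\vartheta\big(\epsilon_l+(2\vartheta)^{p+1}\big)+4k\kappa(\tau-\tau_0)\le\vartheta .$$
Thus $\epsilon_p\le2(2\vartheta)^{p+1}+8k\kappa(\tau-\tau_0)$. Substituting into (8),
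$$|\hat e_i-e^{v_i}|\le3CZ(2\vartheta)^{p+1}+32Ck\kappa/\Omega\le\kappa/2 .$$

**Running time.** By the second invariant, the number of ticks is at most $\Omega\int_0^R(2n+|b|+2|e^v|)$. Store each $v_j$ and each running integral of $\hat e_j$ as a polynomial, updated only when an input changes. Keep the next tick times in a priority queue. A tick then costs at most $C_p(2k)^{2p+4}\log(2n)$ operations, which gives the stated bound. ∎

### A.4 The proof of Theorem 1

Write (4) in the form required by Proposition 3. The sparsity $k$ is mild, and $|b|\le CN$ because $|\omega|\le100N$. Define the potential
$$\Psi=|e^\xi+e^{-\xi}|+|e^\upsilon+e^{-\upsilon}|+\sum_j(z_j-\zeta_j).$$
Up to a constant, its last term is the unnormalized relative entropy of $\mathbf 1$ with respect to $z$.

Set $\epsilon=1/(1000DD_0)$. Choose a mild $R$ with $\Psi(0)\le NR$ and $\log(630NR)\le\epsilon R$. Put
$$\Psi_{\max}=210NR,\qquad Z=3\Psi_{\max},\qquad\kappa=\epsilon/(10^4kR).$$
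Below, $\xi,\upsilon,\zeta$ denote the simulated trajectories, and $\theta,\lambda,z$ are defined exactly from them.

**The weights stay bounded.** Each equation in (4) holds up to an error of $4k\kappa$. Since $z_j-\zeta_j\ge\max\{1,z_j/2\}$, we have $|\theta|+|\lambda|+|z|+N\le3\Psi$. The bilinear terms cancel in $\dot\Psi=\langle\theta,\dot\xi\rangle+\langle\lambda,\dot\upsilon\rangle+\langle z-\mathbf 1,\dot\zeta\rangle$, so
$$\dot\Psi\le\langle\mathbf 1-z,\omega\rangle+4N-4|e^{-\zeta}|+12k\kappa\Psi\le104N-4|e^{-\zeta}|+12k\kappa\Psi .$$
Grönwall's inequality gives $\Psi\le\Psi_{\max}$, and integration gives $\int_0^R|e^{-\zeta}|\le\Psi_{\max}$. Also, $\dot\zeta_j>0$ whenever $e^{-\zeta_j}\ge\Psi_{\max}$.

All exponentials therefore stay below $2\Psi_{\max}<Z$, so the simulation is valid until time $R$. The integral in Proposition 3 is $N$ times a mild quantity. The factors $k^{2p+5}$ and $(Z/\kappa)^{1/p}$ are at most $N^{C/p}L^{C_p}$. Hence the update is fast.

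**The averages.** Use bars for exact time averages. The computed averages differ from them by at most $2\kappa$ in each coordinate. Integrate the simulated equations and use $\|\xi\|_\infty,\|\upsilon\|_\infty,\max_j\zeta_j\le\epsilon R$. With $\varrho=O^{\mathsf T}(\mathbf 1-\hat z)-E^{\mathsf T}\hat\lambda$, we obtain
$$\|\varrho\|_\infty\le\epsilon,\qquad\|E\hat\theta\|_\infty\le\epsilon,\qquad\omega-O\hat\theta\ge4/\bar z-2\epsilon. \tag{9}$$
The last bound uses Jensen's inequality for the average of $1/z$.

The function $\Psi+\sum_j\zeta_j$ is nonnegative and starts at $\Psi(0)\le NR$. Its derivative is at most $\langle\mathbf 1,O\theta\rangle-\langle z,\omega\rangle+4N+12k\kappa\Psi_{\max}$. Consequently,
$$\langle\bar z,\omega\rangle-\langle\mathbf 1,O\bar\theta\rangle\le6N. \tag{10}$$

**Rounding the values.** Let $u=\mathcal DU=M\beta(\hat\theta)$. Proposition 2(b) and (9) give
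$$\|u-O\bar\theta\|_\infty\le1/200,\qquad\omega-u\ge4/\bar z-1/2. \tag{11}$$

**Rounding the occupancy measure.** Given any $\beta$, take $\theta$ from Proposition 2(c). Then
$$\langle\mathbf 1-\hat z,M\beta\rangle=\langle\varrho,\theta\rangle=\langle J^{\mathsf T}\varrho,M\beta\rangle+\langle\varrho,\theta-JM\beta\rangle ,$$
so $|\langle\mathbf 1-z',M\beta\rangle|\le D\epsilon|\beta|$.

Multiplying the equation in step 4 by $WU_x$ shows that $\psi(x)=\langle\mathbf 1-z',\mathcal DU_x\rangle$. On the event of Proposition 1, we thus have $\|\psi\|_\infty\le DD_0\epsilon$. Together with $\|J^{\mathsf T}\varrho\|_\infty\le D\epsilon$, this gives
$$\|z''-\bar z\|_\infty\le1/200. \tag{12}$$
By (2), $\sum_j\psi(x_j)(\mathcal DU_x)_j=\psi(x)$. Hence $\langle\mathbf 1-z'',\mathcal DU_x\rangle=0$ for every $x$. The functions $U_x$ form a basis, so $A^{\mathsf T}(\mu z'')=A^{\mathsf T}\mu$. In particular, $A^{\mathsf T}\mu^+=A^{\mathsf T}\mu$ and $\langle z'',u\rangle=\langle\mathbf 1,u\rangle$.

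**The new pair.** By (11) and $\omega\ge1/2$, we have $\mu s^+=\omega-u/2\ge2/\bar z$. By (12), $\mu^+\ge\mu\bar z/2$. So $\mu^+$ and $s^+$ are positive, and $\mu^+s^+\ge1$. Finally, (10)–(12) give
$$\langle\mu^+,s^+\rangle=\tfrac12|\omega|+\tfrac12\big(\langle z'',\omega\rangle-\langle\mathbf 1,u\rangle\big)\le\tfrac12|\omega|+\tfrac72N .\qquad∎$$

### A.5 The proof of Theorem 2

**A first centered pair.** Start with quit cost $B=1$ and $V=0$. Give weight $1$ to each ordinary row. Give the quit row at $x$ the weight $1+\sum_jP_j(x)$. The resulting initial measure $\nu_0(x)$ is the number of rows at $x$, so $\nu_0\ge1$ and $|\nu_0|=N$. We have $\mu s\ge1$ and $\langle\mu,s\rangle\le3N$, so the pair is centered.

**Raising the quit cost.** Suppose the pair is centered, with quit cost $B$ and $\nu=\nu_0/B$. Since $V\le B$,
$$B\sum_{j\text{ quit}}\mu_j\le\langle\mu,c\rangle=\langle\mu,s\rangle+\langle\nu,V\rangle\le11N .$$
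Double $B$ and halve $\mu$. Now $\mu s\ge1/2$ and $\langle\mu,s\rangle\le11N$, so six updates restore centeredness. After $O(\log H)$ repetitions, we have $B\ge2H$.

**Closing the gap.** Keep $B$ fixed. Repeatedly double $\mu$ and apply six updates. After $O(\log(NH/\varepsilon))$ repetitions, the pair is centered and $\nu\ge10N/\varepsilon$. Since $V\le V^*$, inequality (1) gives $\|V^*-V\|_\infty\le\varepsilon$.

In total, we make $O(L)$ fast updates, each failing with probability at most $L^{-2}$. We abort if the running time exceeds a large constant multiple of its expected bound. Recall that $N=O(m\log(mH/\varepsilon))$. Taking $p$ to be a large multiple of $1/\delta$ and absorbing powers of $\log m$ into $m^\delta$ proves the theorem. ∎

### A.6 Inexact linear solves

Solve every system to $\ell_1$ error $\iota=e^{-L}$. The inverses involved have induced norms at most $\mathrm{poly}(N,H,L)$, so this costs only polylogarithmic factors. Choose each $S_Y$ by comparing the computed $g_Y$ with $3/(2\Lambda)$ times the computed $\Phi_t$. For the analysis, define $\sigma_y,\Phi_t,g_Y,f_a$ exactly, given the chosen sets.

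The update of $\sigma_y$ is an $\ell_1$ contraction. Multiplication by $G_t^S$ increases $\ell_1$ norms by a factor of at most $t_{\max}$, and $\Phi_t\ge1/(2N)$. Hence all computed quantities are within $\iota'=\iota\,\mathrm{poly}(N,H,L)$ of the exact ones. Taking the constant in $L$ large makes $\iota'$ smaller than any fixed inverse polynomial in $N$, $H$ and $L$. This has the following consequences.

* Condition (3) holds for the exact quantities. Sampling with twice the computed $\rho_i$, and multiplying $\Lambda$ by $4$, preserves the bounds of Appendix A.1.
* The computed shares are within $\eta/4$ of the exact ones. On each segment of Lemma 4 they have diameter at most $\eta$, which is all that Lemma 5 uses.
* We build the circuit from the computed features, kept supported on the sets $S_y$. Since $|\mathcal DU|\le2|WU|$, each $w_a$ changes by at most $1$. The error $1/2$ at the end of Appendix A.1 becomes at most $3/4$, which at most doubles $D_0$.
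* The error in $\psi$ changes each coordinate of $\nu$ by a factor $1\pm\iota'$. It changes $\langle\mu^+,s^+\rangle$ by less than the spare $N/2$ in Appendix A.4, and (12) still holds.

Over $O(L)$ updates, $\nu$ thus stays within a factor $2$ of its nominal value. Admissibility is preserved, and the argument of Appendix A.5 goes through with one more doubling. ∎
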